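# A Short Convergence Proof for Iterative Aggregation and Disaggregation of Network Flow Models with Side Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short, self-contained proof of the convergence theorem of Clautiaux, Hanafi, Macedo, Voge and Alves for integer circulation models with side constraints and zero-cost dummy arcs. If the model has an optimal solution, their algorithm finds one in finitely many iterations under any non-degenerate disaggregation scheme. The conservative aggregations are assumed valid, and the feasibility check must preserve cost and accept feasible solutions on the full node set.

One elementary lemma, applied in two opposite directions, gives both the dual and the primal bound. The proof needs neither the characterization of conservative aggregations nor a surrogate relaxation argument.

*Keywords:* integer programming, arc-flow models, aggregation, finite convergence

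## 1. Introduction

Many routing, cutting and scheduling problems can be written as integer flow models whose nodes are the values of a resource, such as time or length. These models have pseudo-polynomial size. One way to solve them is to round the nodes to a coarse scale, and to refine the scale until a solution is certified optimal.

Macedo et al. [6] followed this approach for a routing problem, and Voge and Clautiaux [8] studied the quality of the rounded models. Related refinement methods include iterative aggregation in network design [2], dynamic discretization discovery [3, 7], and the recent frameworks of [9, 10]. Clautiaux et al. [4] proposed the Iterative Aggregation and Disaggregation Algorithm (IADA) for a general class of circulation models. It takes dual bounds from *conservative* aggregations and, optionally, primal bounds from *heuristic* ones. Their Theorem 1 states that it reaches an optimal solution after finitely many iterations whenever each refinement adds a node.

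The proof displayed in [4] is a brief count of the added nodes. It takes as given that the conservative model is a relaxation, and that it equals the original model on the full scale. It does not discuss termination through the primal bound. The shortest complete argument that we can assemble from the literature has four parts.

1. A valid conservative aggregation rounds tails and heads by the same surjective function [4, Lemma 1].
2. Its conservation equations are therefore sums of the original ones, so it is a surrogate relaxation (see [5] and [10, Section 4.1]).
3. A solution of a heuristic model can be completed to a solution of the original model. This is stated without proof in [4, Section 3.1].
4. The scale can grow only finitely often.

In this paper, we observe that the argument needed for part 3 also gives the dual bound, once it is stated for two arbitrary networks. Parts 1 and 2 can then be removed. What remains is one short lemma, the count of part 4, and the fact that a non-decreasing map of a finite chain onto itself is the identity.

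The ingredients are known. The count is that of [4], and the decomposition of a circulation into closed walks is classical [1]. Reconnecting rounded paths with waiting arcs is the idea behind the lower bound of Boland et al. [3, Theorem 2]; see the account in [7, Theorem 3.1]. Comparing two aggregations through the arcs that can share a path goes back to [8], as restated in [4, Lemma 2]. Our contribution is to use these ideas symmetrically, which shortens an already elementary proof. We claim no gain in the special case where tails and heads are assumed to be rounded alike and no heuristic aggregation is used.

Section 2 recalls the model. Section 3 defines aggregations and proves the lemma. Section 4 states the algorithm and proves convergence. Section 5 gives two examples, which the proof does not use, and Section 6 concludes.

## 2. The circulation model

We use the setting of [4]. Let $\mathcal V=\{0,\dots,W\}$ with $W\ge1$, let $\mathcal I$ be a finite set of elements, and let $\mathcal A$ be a finite set of arcs. Each arc $a$ has a cost $c(a)\in\mathbb R$ and covers a set $e(a)\subseteq\mathcal I$. Each element $i$ has bounds $\ell_i,u_i\in\mathbb R\cup\{-\infty,+\infty\}$.

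These data never change, whereas the endpoints of the arcs do. We therefore call *network* a tuple $N=(\mathcal S,\mathcal A,\sigma,\tau)$, where $\mathcal S\subseteq\mathcal V$ and the maps $\sigma,\tau:\mathcal A\to\mathcal S$ give the tails and heads. Loops and parallel arcs are allowed. The model $X(N)$ is

$$\min\quad c(x)=\sum_{a\in\mathcal A}c(a)x_a \tag{1}$$

$$\text{s.t.}\quad \ell_i\le\sum_{a:\,i\in e(a)}x_a\le u_i,\qquad \forall i\in\mathcal I, \tag{2}$$

$$\sum_{a:\,\sigma(a)=v}x_a=\sum_{a:\,\tau(a)=v}x_a,\qquad \forall v\in\mathcal S, \tag{3}$$

$$x_a\in\mathbb Z_{\ge0},\qquad \forall a\in\mathcal A. \tag{4}$$

A *solution* of $X(N)$ is a vector satisfying (2)–(4). Only (3) depends on $N$.

The problem to solve is $X(G)$, for a given network $G=(\mathcal V,\mathcal A,s,t)$. Its arcs satisfy $s(a)\le t(a)$, apart from a return arc $a^*$ from $W$ to $0$, which covers an element $i^*$ of its own. For each $v<W$, it has a *dummy arc* from $v$ to $v+1$. Dummy arcs cost nothing and cover nothing.

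## 3. Aggregated networks

### 3.1. Definitions

The following notions are those of [4, Section 3.1].

**Definition 1 (aggregation).** A *scale* is a set $\mathcal S$ with $\{0,W\}\subseteq\mathcal S\subseteq\mathcal V$. An *aggregation* on $\mathcal S$ is a pair $\Psi=(\rho_1,\rho_2)$ of non-decreasing maps from $\mathcal V$ to $\mathcal S$, both fixing $0$ and $W$. It defines the network $\Psi(G)=(\mathcal S,\mathcal A,\rho_1\circ s,\rho_2\circ t)$.

**Definition 2 (validity).** A network is *valid* if, for any two consecutive nodes $p<p'$ of its node set, some dummy arc has tail $p$ and head $p'$ in that network. An aggregation $\Psi$ is valid if $\Psi(G)$ is.

In particular, $G$ itself is valid.

**Definition 3 (conservative and heuristic aggregations).** An aggregation $(\rho_1,\rho_2)$ is *conservative* if, for all arcs $a,b$,

$$t(a)\le s(b)\ \Longrightarrow\ \rho_2(t(a))\le\rho_1(s(b)).$$

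It is *heuristic* if the converse implication holds for all arcs $a,b$.

### 3.2. Transferring solutions

**Lemma 1.** *Let $N=(\mathcal S,\mathcal A,\sigma,\tau)$ and $N'=(\mathcal S',\mathcal A,\sigma',\tau')$ be networks. Suppose that $N'$ is valid and that, for all arcs $a,b$,*

$$\tau(a)=\sigma(b)\ \Longrightarrow\ \tau'(a)\le\sigma'(b). \tag{5}$$

*Then every solution of $X(N)$ can be turned into a solution of $X(N')$ of the same cost by adding flow on dummy arcs.*

*Proof.* Let $x$ be a solution of $X(N)$, and take $x_a$ copies of each arc $a$. By (3), at each node of $N$ we can match the entering copies one-to-one with the leaving copies. Following these matchings partitions the copies into closed walks of $N$.

Whenever $b$ follows $a$ in one of these walks, read cyclically, (5) gives $\tau'(a)\le\sigma'(b)$. Since $N'$ is valid, it contains a possibly empty path of dummy arcs from $\tau'(a)$ to $\sigma'(b)$, which we insert between $a$ and $b$. The results are closed walks of $N'$, so their total arc counts satisfy (3) and (4) for $N'$. The inserted arcs contribute to neither (1) nor (2). □

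## 4. Iterative aggregation and disaggregation

### 4.1. The algorithm

**Algorithm 1 (IADA [4]).** Choose a scale $\mathcal S^1$. For $k=1,2,\dots$, do the following.

1. Choose a valid conservative aggregation $\Psi_c$ on $\mathcal S^k$, and compute an optimal solution $x$ of $X(\Psi_c(G))$. If there is none, go to Step 4.
2. Run the feasibility check on $x$. If it accepts, return the solution that it supplies.
3. *(Optional.)* Choose a heuristic aggregation $\Psi_h$ on $\mathcal S^k$, and solve $X(\Psi_h(G))$. If this gives a solution $y$ with $c(y)=c(x)$, add flow on dummy arcs so that $y$ satisfies (3) for $G$, and return the result.
4. Apply the disaggregation scheme to obtain a scale $\mathcal S^{k+1}$.

The scheme is *non-degenerate* if $\mathcal S^{k+1}\supsetneq\mathcal S^k$ whenever $\mathcal S^k\ne\mathcal V$.

The last clause of Step 1 covers aggregated models that are unbounded, which can happen when arcs of negative cost become loops. Step 3 follows the description in the text of [4, Section 4]. The pseudocode there has $\Psi_c$ in place of $\Psi_h$ and returns $x$ in place of $y$; we read both as misprints.

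### 4.2. Feasibility checking

The check may be any procedure with the following two properties.

- **(F1)** When it accepts $x$, it supplies a solution of $X(G)$ of cost $c(x)$.
- **(F2)** When $\mathcal S^k=\mathcal V$ and $x$ is a solution of $X(G)$, it accepts $x$.

The convergence proof in [4] uses the test of whether $x$ is a solution of $X(G)$, which has both properties. They also allow checks that move flow between equivalent arcs without changing the cost, in the manner of [4, Section 4.2]. On scales other than $\mathcal V$, the check may fail to recognize a feasible solution.

### 4.3. Convergence

**Theorem 1.** *Suppose that $X(G)$ has an optimal solution and that the feasibility check satisfies (F1) and (F2). For any initial scale and any non-degenerate disaggregation scheme, Algorithm 1, with or without Step 3, returns an optimal solution of $X(G)$ in at most $W+2-|\mathcal S^1|$ iterations.*

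*Proof.* By Definitions 2 and 3, Lemma 1 applies to both

$$(N,N')=(G,\Psi_c(G))\qquad\text{and}\qquad(N,N')=(\Psi_h(G),G).$$

The first application shows that no solution of $X(G)$ costs less than $c(x)$. The second shows that the completion in Step 3 exists and is a solution of $X(G)$ of cost $c(y)$. Together with (F1), this means that any returned vector is a solution of $X(G)$ of cost $c(x)$, and hence optimal.

Each refinement adds a node, so unless the algorithm stops earlier, $\mathcal S^k=\mathcal V$ for some $k\le W+2-|\mathcal S^1|$. At that iteration, write $\Psi_c=(\rho_1,\rho_2)$. By validity, $\rho_1$ takes the values $0,\dots,W-1$ and $\rho_2$ takes the values $1,\dots,W$. Both fix $0$ and $W$, so each is a non-decreasing map of $\mathcal V$ onto itself, that is, the identity. Thus $\Psi_c(G)=G$. Step 1 then finds an optimal solution of $X(G)$, and Step 2 accepts it by (F2). □

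## 5. Examples

Both examples have $\ell_{i^*}=u_{i^*}=1$, so the return arc carries exactly one unit.

### 5.1. The iteration bound is attained

For each $v<W$, add an arc $b_v$ from $v$ to $v+1$ of cost $-1$, covering an element of its own with bounds $0$ and $2$. In any solution of $X(G)$, exactly one unit passes from $v$ to $v+1$, so the optimal value is $-W$.

On a scale $\mathcal S$, take $\rho_1(v)=\rho_2(v)=\max\{p\in\mathcal S:p\le v\}$. This aggregation is conservative by monotonicity. It is valid because, for consecutive $p<p'$ in $\mathcal S$, the dummy arc from $p'-1$ to $p'$ becomes an arc from $p$ to $p'$.

If $\mathcal S\ne\mathcal V$, choose $v<W$ with $v+1\notin\mathcal S$. Then $b_v$ becomes a loop. Put one unit on each of $b_0,\dots,b_{W-1},a^*$, and a second unit on $b_v$. This is an aggregated solution of cost $-W-1$. The algorithm cannot stop on this scale, since it would return a solution of $X(G)$ of cost below $-W$.

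A scheme that adds one node at a time therefore needs exactly $W+2-|\mathcal S^1|$ iterations. It makes $W+1-|\mathcal S^1|$ refinements, which corrects by one the count given in the proof in [4].

### 5.2. Validity cannot be omitted

The pseudocode of [4] leaves the validity of $\Psi_c$ implicit, but the theorem is false without it. Let $W=2$, and add one arc $b$ from $0$ to $2$, of cost $1$ and covering nothing. The path of dummy arcs gives the optimal value $0$.

Take $\mathcal S=\{0,2\}$, $\rho_1(1)=2$ and $\rho_2(1)=0$. This aggregation is conservative, since both maps are non-decreasing and $\rho_2\le\rho_1$. However, both dummy arcs become loops, so every aggregated solution has $x_b=1$. The vector with $x_b=x_{a^*}=1$ and no other flow is thus optimal for the aggregated model. It is also a solution of $X(G)$, so Step 2 can return it, although its cost is $1$.

## 6. Conclusions

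The conservative and heuristic conditions are one implication read in two directions, and Lemma 1 turns each direction into a bound. Under the hypotheses of Theorem 1, this lemma and the node count of [4] prove convergence for both versions of IADA. The argument covers arbitrary side bounds, arbitrary costs on the non-dummy arcs, and every valid conservative aggregation, without first determining what those aggregations are.
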